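# On Learning from Tensor Data of Unknown Layout: A Sharp Threshold for Vector Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploiting a rank-one tensor mean saves many samples compared with a matched filter on flattened data. We ask whether *any* method that treats the data as vectors can recover this gain. We consider $T$ Gaussian classification tasks. Each has $n$ samples with $d$ entries and its own rank-one mean of norm $\gamma$, whose factors are uniform on the sphere or on the hypercube. The order is fixed, the sides are comparable, and $n=o(d)$ is large enough for learning to be possible when the layout of the entries is known.

We prove that the best permutation-invariant learner has a sharp transition at $T^*=\log(d!)/\Delta$, where $\Delta$ is the divergence of one task from pure noise. Below $T^*$ its error tends to $1/2$. Above $T^*$ it does as well as the optimal learner that knows the layout and has $(1-\delta)n$ samples, for any fixed $\delta>0$. When $n$ is much larger than the sides, the transition occurs at $2d\log d/\gamma^2$ samples in total. For rotation-invariant learners the corresponding order is $d^2$. Finally, $O((d/n)^4\log d)$ tasks suffice to recover the layout in polynomial time. For hypercube factors and $n\le d^{1-\varepsilon}$, the exponent $4$ is optimal for classification by low-degree polynomials.

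## 1. Introduction

A tensor of size $p_1\times\cdots\times p_k$ is a list of $d=\prod_jp_j$ numbers together with a *layout*, which assigns each number a position in a grid. Low-rank methods use the layout. Ridge regression, the lasso and fully connected networks do not, since reordering the input coordinates leaves the law of their predictions unchanged.

The paper *On Learning from Tensor-structured Data* (Anonymous, n.d.) measures the resulting difference in a Gaussian mixture with a rank-one mean. Using the random tensor results of Seddik et al. (2021), it shows that a CP-based matched filter learns from about $p=\sum_jp_j$ samples, whereas the ordinary matched filter needs about $d$. This compares two particular algorithms. A better vector method might discover the layout from the data, especially if it sees many tasks recorded in the same format. We determine when this is possible, and thus *how many samples the knowledge of the layout is worth*.

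Invariance has long been used to prove lower bounds for learning (Ng, 2004; Li et al., 2021; Abbe & Boix-Adserà, 2022), and Baxter (2000) studied how to learn an inductive bias from many tasks. Le Roux et al. (2007) recovered the layout of shuffled images experimentally. Tsakiris (2024) studied the identifiability of a noiseless low-rank matrix from its shuffled entries.

The closest quantitative results that we know are those of Cluzeau & Tillich (2008), who bound the number of noisy codewords needed to identify a code, and Dai et al. (2019), who find thresholds for aligning two observed Gaussian databases. Our problem has no reference database, because the signals are also unknown. All-or-nothing transitions are known in sparse estimation (Reeves et al., 2019; Niles-Weed & Zadik, 2020). Here the upper phase need not be perfect estimation: when $n\asymp p$, each task can retain a nontrivial estimation error.

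We prove three results for the model of §3.

1. Permutation-invariant learners pass from chance to the performance of a learner that knows the layout at a sharp threshold, which we determine with its constant (§5.1).
2. For rotation-invariant learners, the change takes place at a total sample size of order $d^2$ instead of $d\log d$ (§5.2).
3. A fourth-moment algorithm recovers the layout from $O((d/n)^4\log d)$ tasks. For hypercube factors and $n\le d^{1-\varepsilon}$, low-degree polynomials fail with polynomially fewer tasks (§5.3).

The main difficulty is that a wrong layout can preserve part of the low-rank structure in many ways. We show that every permutation splits into a piece taken from a list of size $e^{O(d)}$ and a piece that destroys the structure. Such a list is negligible compared with the $d!$ possible layouts.

**Notations:** $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The entries of $x$ are $x(a)$, and $x_A$ is its restriction to $A$. We write $Q$ for the Gaussian tail function, $I(\cdot\,;\cdot)$ for mutual information, and $\mathrm{KL}(Y)$ for the Kullback–Leibler divergence of the law of $Y$ from the standard Gaussian law. Constants $C$ may depend on the fixed parameters of the model, and $C_\delta$ also on $\delta$.

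## 2. Tensor operations

**Rank-one tensors:** We identify the grid $[p_1]\times\cdots\times[p_k]$ with $[d]$, and tensors with vectors in $\mathbb R^d$. The tensor $u_1\otimes\cdots\otimes u_k$ has entries $\prod_ju_j(i_j)$.

**Even sets:** A *slice* is the set of grid points with a prescribed index in one mode. A set of grid points is *even* if it meets every slice in an even number of points. A nonempty even set has at least four points.

**Matchings:** A *matching* $\omega$ is a $d\times d$ zero-one matrix with at most one nonzero entry in each row and column. We also view it as the set of its nonzero positions, of cardinality $|\omega|$. Its operator norm is at most $1$. Permutations are the matchings with $|\omega|=d$.

## 3. Data model: rank-one tasks with a common layout

Let $x=u_1\otimes\cdots\otimes u_k$ have independent factors. They are either all uniform on the unit spheres of $\mathbb R^{p_j}$, or all uniform on the hypercubes $\{\pm p_j^{-1/2}\}^{p_j}$. Let $\mathcal X$ be the support of $x$, and let $x_1,\dots,x_T$ be independent copies. Task $t$ provides the samples
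$$X_{t,i}=y_{t,i}\,\gamma x_t+Z_{t,i},\qquad i\in[n],$$
with fixed known labels $y_{t,i}=\pm1$ and independent standard Gaussian noise. The goal is to predict the uniform label $\tilde y$ of a test sample $\tilde X=\tilde y\gamma x_1+\tilde Z$. For $T=1$ this is the supervised model of Anonymous (n.d.), with random factors and $\|\mathbf M\|=\gamma$. Set
$$\lambda=n\gamma^2,\qquad s=\lambda/d .$$

**Assumption 3.1** (Growth rate)**.** The order $k\ge2$ and $\gamma>0$ are fixed, $p\to\infty$, and the ratios $p_j/p$ are bounded below. Moreover, $n\to\infty$ and $n=o(d)$.

Let $\mathcal G$ be a compact subgroup of $O(d)$. A possibly randomized learner is *$\mathcal G$-invariant* if the law of its prediction does not change when the same $g\in\mathcal G$ is applied to all training samples and to the test sample.

Such a learner keeps the same error when the data are transformed by a hidden Haar-distributed $g$. The Bayes rule of the transformed problem is itself invariant. The sums $n^{-1/2}\sum_iy_{t,i}\,gX_{t,i}$ are sufficient statistics. The smallest error of a $\mathcal G$-invariant learner is therefore the Bayes error for predicting $\tilde y$ from
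$$Y_t=\sqrt\lambda\,m_t+Z_t\quad(t\in[T]),\qquad \tilde X=\tilde y\gamma m_1+\tilde Z,\qquad m_t=gx_t. \tag{1}$$

We denote this error by $R_{\mathcal G}(\lambda,T)$. It is nonincreasing in $\lambda$ and $T$. We write $R_{\rm perm}$ for the permutation group and $R_{\rm rot}$ for $O(d)$. The trivial group corresponds to a known layout. Its error $R_{\rm ten}(\lambda)$ does not depend on $T$ and is a lower bound for the other two.

**Lemma 3.2.** *Under Assumption 3.1, eventually $p\le d/\log d$, and there is a constant $K$ such that:*

- *(P1) The law of $x$ is invariant under a transitive group of coordinate permutations, $\mathbb Exx^\top=\mathrm{Id}/d$, and $\mathbb Ex(a)^4\le K/d^2$.*
- *(P2) For $0<\eta<1$, the set $\mathcal X$ contains an $\eta$-net of size at most $(K/\eta)^{Kp}$.*
- *(P3) $\mathbb Ee^{\theta(f(x)-\mathbb Ef(x))}\le e^{K\theta^2/p}$ for all real $\theta$ and all convex $1$-Lipschitz $f:\mathbb R^d\to\mathbb R$.*

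Proof. See Appendix A.1. □

The results of §5.1 and §5.2 use the tensor structure only through this lemma. They hold for any law on the unit sphere that satisfies its conclusions.

## 4. Estimation in Gaussian noise

### 4.1. Information and estimation error

**Theorem 4.1** (Guo et al., 2005; Payaró & Palomar, 2009)**.** *Let $v$ be a bounded random vector and $Y=\sqrt\lambda v+Z$, with $Z$ independent standard Gaussian. Then*
$$\frac{d}{d\lambda}I(v;Y)=\frac12\mathbb E\operatorname{tr}\operatorname{Cov}(v|Y),\qquad \frac{d}{d\lambda}\mathbb E\operatorname{tr}\operatorname{Cov}(v|Y)=-\mathbb E\|\operatorname{Cov}(v|Y)\|_F^2 .$$

We also use the elementary identity $\mathrm{KL}(Y)=\frac\lambda2\mathbb E\|v\|^2-I(v;Y)$. The divergence of one task with known layout is
$$\Delta(\lambda)=\mathrm{KL}(\sqrt\lambda x+Z)=\frac\lambda2-I(x;\sqrt\lambda x+Z).$$
Theorem 4.1 gives $0\le\Delta'\le1/2$. Conditioning on the nearest point of an $\eta$-net bounds the mutual information by $Kp\log(K/\eta)+\lambda\eta^2/2$. Hence
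$$\Delta(\lambda)=\lambda/2-o(\lambda)\qquad\text{if }\lambda/p\to\infty. \tag{2}$$

### 4.2. Low-degree estimation

For a scalar target $y$, let $\mathrm{Corr}_{\le D}$ be the supremum of $\mathbb E[yf]/\sqrt{\mathbb Ef^2}$ over nonzero polynomials $f$ of degree at most $D$ in the observations.

**Theorem 4.2** (Schramm & Wein, 2022, Theorem 2.2)**.** *Suppose that $v+Z$ is observed, where $v$ is bounded and $Z$ is independent standard Gaussian. Let $y$ be a bounded function of $v$, and define $\kappa_\alpha$ by*
$$\sum_\alpha\kappa_\alpha\frac{z^\alpha}{\alpha!}=\frac{\mathbb E[ye^{\langle v,z\rangle}]}{\mathbb E[e^{\langle v,z\rangle}]}.$$
*Then $\mathrm{Corr}_{\le D}^2\le\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!$.*

See Fu & Sohn (2026) for low-degree estimation in tensor PCA with a known layout.

### 4.3. Spiked matrices

**Theorem 4.3** (Benaych-Georges & Nadakuditi, 2012; Luneau et al., 2020)**.** *Let $k=2$, $p_1=p_2\to\infty$, $\lambda/p_1\to b>0$ and $Y=\sqrt\lambda x+Z$. The normalized best rank-one approximation $\hat x$ of $Y$ satisfies $\langle x,\hat x\rangle\to(1-1/b)_+$ in probability. For spherical factors, $\mathbb E\|\mathbb E[x|Y]\|^2\to(1-1/b)_+^2$.*

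## 5. Main results

The layout has value only if learning is possible when it is known.

**Assumption 5.1** (Feasibility)**.** There is a constant $c>0$ such that $\Delta(\lambda)\ge c\lambda$.

This holds whenever $n/p\to\infty$, by (2). For square matrices it holds above the spectral threshold (§6). Conversely, if $\Delta(\lambda)=o(\lambda)$, Lemma A.5 gives $R_{\rm ten}((1-\delta)\lambda)\to1/2$ for every fixed $\delta\in(0,1)$.

### 5.1. On permutation-invariant learning

**Theorem 5.2** (Sharp threshold)**.** *Under Assumptions 3.1 and 5.1, let*
$$T^*=\frac{\log d!}{\Delta(\lambda)}.$$
*For all fixed $\varepsilon,\delta\in(0,1)$:*

1. *If $T\le(1-\varepsilon)T^*$, then $R_{\rm perm}(\lambda,T)\to1/2$.*
2. *If $T\ge(1+\varepsilon)T^*$, then $R_{\rm ten}(\lambda)\le R_{\rm perm}(\lambda,T)\le R_{\rm ten}((1-\delta)\lambda)+o(1)$.*

**Corollary 5.3.** *Under Assumption 3.1, suppose that $n/p\to\infty$. For fixed $\varepsilon\in(0,1)$,*
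$$R_{\rm perm}(\lambda,T)\to\begin{cases}1/2&\text{if }nT\le(2-\varepsilon)\,d\log d/\gamma^2,\\ Q(\gamma)&\text{if }nT\ge(2+\varepsilon)\,d\log d/\gamma^2.\end{cases}$$

Proof. See Appendix A.5 for both statements. □

The value $Q(\gamma)$ is the error of a classifier that knows the mean exactly. A learner that knows the layout reaches it from one task as soon as $n\gg p$. A vector method gains nothing until it has seen $2d\log d/\gamma^2$ samples, whatever the order of the tensors.

Both statements follow from an asymptotic formula for the information that the data carry about the layout.

**Theorem 5.4** (Information about the layout)**.** *Under Assumption 3.1, let $g$ be a uniform permutation and suppose that $T\lambda=O(d\log d)$. Then*
$$\mathrm{KL}(Y_1,\dots,Y_T)=\big(T\Delta(\lambda)-\log d!\big)_++o(d\log d).$$
*Equivalently, $I(g;Y_1,\dots,Y_T)=\min\{T\Delta(\lambda),\log d!\}+o(d\log d)$.*

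Proof. See Appendices A.2 and A.3. □

### 5.2. On rotation-invariant learning

The matched filter and the ridge classifier are invariant under all of $O(d)$. This larger symmetry costs a further factor of order $d/\log d$.

**Proposition 5.5.** *Under Assumption 3.1, if $nT=o(d^2)$, then $R_{\rm rot}(\lambda,T)\to1/2$. If $nT/d^2\to\infty$, then $R_{\rm rot}(\lambda,T)\le R_{\rm ten}((1-\delta)\lambda)+o(1)$ for every fixed $\delta\in(0,1)$.*

Proof. See Appendix A.6. □

### 5.3. On polynomial-time learning

The Bayes rule in Theorem 5.2 sums over all layouts. Algorithm 1 looks instead for even sets of size four, much as code reconstruction looks for short parity checks. In this subsection $g$ is a uniform permutation.

**Algorithm 1** Layout recovery

*Input:* $Y_1,\dots,Y_T$, the value of $s$, and the sides $p_j$.

1. For each four-element set $E\subset[d]$, estimate $\mathbb E[\prod_{a\in E}Y_t(a)\mid g]$ by a median of means over the tasks. Mark $E$ if the estimate exceeds $2^{-k-1}s^2$.
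2. Join $a$ and $b$ by an edge if at least $d/\max_jp_j-1$ marked sets contain both.
3. Pick a vertex $o$. Each connected component of its neighborhood, together with $o$, is an axis.
4. Give each vertex its nearest points on the axes, in graph distance, as coordinates.

**Proposition 5.6.** *Under Assumption 3.1, there is a constant $C$ such that the following holds for large $d$. If $T\ge Cs^{-4}\log d$, then with probability at least $1-1/d$, Algorithm 1 recovers the layout up to reordering the modes and relabeling the indices within each mode. Its running time is polynomial in $d$ and $T$.*

Proof. See Appendix A.7. □

On this event, the CP-based matched filter makes the same prediction as with the true layout. For $k=2$ that filter is an SVD, so the entire classifier runs in polynomial time.

**Theorem 5.7** (Low-degree lower bound)**.** *Suppose that the factors are uniform on the hypercubes and $1\le D\le d/2$. For predicting $\tilde y$ from all shuffled training samples and the shuffled test sample,*
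$$\mathrm{Corr}_{\le D}^2\le64D\left(\gamma\sqrt s+8D^{2k+2}\,T^{1/4}s\right).$$
*In particular, fix $k$, $\gamma$ and $\varepsilon\in(0,1)$. If $s\le d^{-\varepsilon}$, $T\le d^{-\varepsilon}s^{-4}$ and $D\le d^{\varepsilon/(16k+24)}$, then $\mathrm{Corr}_{\le D}\to0$.*

Proof. See Appendix A.8. □

This is an unconditional statement about polynomials. For general polynomial-time algorithms it is evidence of hardness, not a proof.

## 6. The case of matrix data

Let $k=2$, $p_1=p_2$ and $n\gamma^2/p_1\to b>1$. This is the growth regime of Anonymous (n.d.), above the spectral threshold. Theorems 4.1 and 4.3 show that Assumption 5.1 holds for both factor laws, since $2\Delta'=\mathbb E\|\mathbb E[x|Y]\|^2\ge(\mathbb E\langle x,\hat x\rangle)^2$.

**Corollary 6.1.** *In this regime, with spherical factors,*
$$T^*=(1+o(1))\,\frac{4p_1\log p_1}{b-1/b-2\log b}.$$
*For fixed $\varepsilon\in(0,1)$, the error $R_{\rm perm}$ tends to $1/2$ if $T\le(1-\varepsilon)T^*$, and to $Q(\gamma(1-1/b))$ if $T\ge(1+\varepsilon)T^*$. The latter is the limiting error of the CP-based matched filter with known layout.*

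Proof. See Appendix A.9. □

The results compare as follows.

| Learner | Number of tasks |
|---|---|
| Known layout | $1$ suffices, in polynomial time |
| Permutation-invariant | sharp threshold of order $p_1\log p_1$ |
| Rotation-invariant | threshold of order $p_1^3$ |
| Unknown layout, polynomial time | $O(p_1^4\log p_1)$ suffice |
| Unknown layout, low degree, hypercube factors | $p_1^{4-\varepsilon}$ do not suffice |

## 7. Concluding remarks

In the model studied here, the advantage of tensor methods holds against every permutation-invariant learner. It persists until the tasks supply about $\log d!$ nats of information, and then disappears abruptly. For low-degree learners and hypercube factors it persists much longer, even for matrices, where a known layout reduces the problem to an SVD.

We have not determined the width of the transition, the threshold for exact recovery of the layout, or the computational threshold for spherical factors.

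## References

Abbe, E. and Boix-Adserà, E. On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*, 2022.

Anonymous. On learning from tensor-structured data: a random tensor theory approach. Manuscript, n.d.

Balogh, J., Morris, R., and Samotij, W. Independent sets in hypergraphs. *J. Amer. Math. Soc.*, 28, 2015.

Baxter, J. A model of inductive bias learning. *J. Artif. Intell. Res.*, 12, 2000.

Benaych-Georges, F. and Nadakuditi, R. R. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 111, 2012.

Cluzeau, M. and Tillich, J.-P. On the code reverse engineering problem. *ISIT*, 2008.

Dai, O. E., Cullina, D., and Kiyavash, N. Database alignment with Gaussian features. *AISTATS*, 2019.

Frieze, A. and Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

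Fu, D. and Sohn, Y. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113, 2026.

Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51, 2005.

Le Roux, N., Bengio, Y., Lamblin, P., Joliveau, M., and Kégl, B. Learning the 2-D topology of images. *NIPS*, 2007.

Ledoux, M. *The Concentration of Measure Phenomenon*. AMS, 2001.

Li, Z., Zhang, Y., and Arora, S. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021.

Luneau, C., Macris, N., and Barbier, J. High-dimensional rank-one nonsymmetric matrix decomposition: the spherical case. *ISIT*, 2020.

Meckes, E. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

Ng, A. Y. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.

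Niles-Weed, J. and Zadik, I. The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*, 2020.

Payaró, M. and Palomar, D. P. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 55, 2009.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.

Reeves, G., Xu, J., and Zadik, I. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.

Saxton, D. and Thomason, A. Hypergraph containers. *Invent. Math.*, 201, 2015.

Schramm, T. and Wein, A. S. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 50, 2022.

Seddik, M. E. A., Guillaud, M., and Couillet, R. When random tensors meet random matrices. arXiv:2112.12348, 2021.

Tsakiris, M. C. Matrix recovery from permutations. *Appl. Comput. Harmon. Anal.*, 2024.

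## A. Proofs

### A.1. Proof of Lemma 3.2

We have $p=O(\sqrt d)$. Permuting the indices within each mode preserves the law of $x$ and acts transitively on the grid. The moment statements follow from $\mathbb Eu_ju_j^\top=\mathrm{Id}/p_j$ and $\mathbb Eu_j(i)^4\le3/p_j^2$. Taking an $\eta/k$-net for each factor proves (P2).

For (P3), reveal the factors one at a time. Fix $u_1,\dots,u_{j-1}$ and average $f(x)$ over $u_{j+1},\dots,u_k$. The result is convex and $1$-Lipschitz in $u_j$. Concentration on the sphere, or Talagrand's convex concentration on the hypercube (Ledoux, 2001), bounds the conditional moment generating function of the $j$-th martingale increment by $e^{C\theta^2/p_j}$. Multiplying these $k$ bounds proves (P3). □

### A.2. Decomposition of permutations

Write $\|v\|_{\mathcal X}=\max_{x'\in\mathcal X}|\langle v,x'\rangle|$ and fix $\delta\in(0,1)$. The first lemma uses Maurey's sampling argument (Pisier, 1981). The iteration in the second is in the spirit of weak regularity (Frieze & Kannan, 1999) and of the container method (Balogh et al., 2015; Saxton & Thomason, 2015).

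**Lemma A.1.** *There are a function $r:\mathcal X\to[0,\infty)$ with $\mathbb Er(x)\le\delta$ and a partition of all matchings into at most $d^{C_\delta p}$ cells such that, whenever $\omega,\omega'$ lie in the same cell,*
$$\|(\omega-\omega')x\|_{\mathcal X}\le r(x)\qquad\text{for all }x\in\mathcal X.$$

*Proof.* Put $\eta=\delta/10$, $M=\sqrt K/\eta$ and $M'=M/\eta$. Let $\phi$ clip each coordinate to $[-M/\sqrt d,M/\sqrt d]$, and let $\psi$ do the same with $M'$. Both maps are $1$-Lipschitz and do not increase norms. By (P1),
$$\mathbb E\|x-\phi(x)\|^2\le\frac d{M^2}\sum_a\mathbb Ex(a)^4\le\eta^2.$$
For a unit vector $x'$, the vector $x'-\psi(x')$ has norm at most $1$ and at most $d/M'^2$ nonzero entries. The entries of $\omega\phi(x)$ are bounded by $M/\sqrt d$. Hence
$$|\langle\omega x,x'\rangle-\langle\omega\phi(x),\psi(x')\rangle|\le\|x-\phi(x)\|+\eta. \tag{3}$$

Draw $a_1,\dots,a_J$ independently and uniformly from $[d]$. Let $i_l$ be the row that $\omega$ matches to column $a_l$. If there is none, set $i_l=\varnothing$ and $\psi(x')(\varnothing)=0$. The variables $d\,\phi(x)(a_l)\,\psi(x')(i_l)$ are bounded by $MM'$ and have mean $\langle\omega\phi(x),\psi(x')\rangle$.

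Fix an $\eta$-net as in (P2) and take $J=\lceil C_\delta p\rceil$. By Hoeffding's inequality and a union bound, there is a record $(a_l,i_l)_{l\le J}$ whose empirical average is within $\eta$ of this mean for all pairs $x,x'$ in the net. Assign one such record to each $\omega$, and group the matchings by record. There are at most $(d(d+1))^J$ records.

If $\omega$ and $\omega'$ share a record, then $|\langle(\omega-\omega')\phi(x),\psi(x')\rangle|\le2\eta$ on the net. Since $\omega-\omega'$ has operator norm at most $2$, the same quantity is at most $6\eta$ on $\mathcal X^2$. By (3), we may take $r(x)=8\eta+2\|x-\phi(x)\|$. □

Let $\Omega$ be the set of matchings with $\mathbb E\|\omega x\|_{\mathcal X}\le4\delta$.

**Lemma A.2.** *There is a family $\mathcal T$ of matchings with $\log|\mathcal T|\le C_\delta d$ such that every permutation can be written as $\sigma=\tau+\omega$ with $\tau\in\mathcal T$ and $\omega\in\Omega$.*

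*Proof.* In each cell choose a representative $\omega_0$. Choose also a measurable map $f:\mathcal X\to\mathcal X\cup(-\mathcal X)$ with $\langle\omega_0x,f(x)\rangle=\|\omega_0x\|_{\mathcal X}$, and set
$$H(i,a)=d\,\mathbb E[f(x)(i)\,x(a)].$$
The variables $\sqrt d\,x(a)$ are orthonormal by (P1). Bessel's inequality gives
$$\sum_{i,a}H(i,a)^2\le d\,\mathbb E\|f(x)\|^2=d.$$
So the set $\mathcal H=\{(i,a):H(i,a)\ge\delta\}$ has at most $d/\delta^2$ elements. It depends only on the cell.

Suppose that $\omega\notin\Omega$ lies in this cell. Applying Lemma A.1 twice,
$$\frac1d\sum_{(i,a)\in\omega}H(i,a)=\mathbb E\langle\omega x,f(x)\rangle\ge\mathbb E\|\omega_0x\|_{\mathcal X}-\delta\ge\mathbb E\|\omega x\|_{\mathcal X}-2\delta>2\delta .$$
The positions outside $\mathcal H$ contribute at most $\delta d$ to the sum. By Cauchy–Schwarz,
$$\delta d\le\sum_{(i,a)\in\omega\cap\mathcal H}H(i,a)\le\sqrt{d\,|\omega\cap\mathcal H|}.$$
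Thus $|\omega\cap\mathcal H|\ge\delta^2d$.

Start from $\omega=\sigma$ and $\tau=0$. While $\omega\notin\Omega$, move $\omega\cap\mathcal H$ from $\omega$ to $\tau$, using the set $\mathcal H$ of the current cell. The procedure stops after at most $\delta^{-2}$ steps. Each step is described by a cell and a subset of its $\mathcal H$, which allows at most $d^{C_\delta p}2^{d/\delta^2}$ possibilities. Since $p\log d\le d$, the possible outputs $\tau$ form a family of the required size. □

**Lemma A.3.** *The variable $U=\max_{\omega\in\Omega}\sum_{t\le T}\|\omega x_t\|_{\mathcal X}$ satisfies $\mathbb EU\le5\delta T+C_\delta\sqrt{T\log d}$.*

*Proof.* In each cell that meets $\Omega$, choose a representative $\omega_0\in\Omega$. Replacing $\omega$ by its representative costs at most $\sum_tr(x_t)$, whose mean is at most $\delta T$. Each sum $\sum_t\|\omega_0x_t\|_{\mathcal X}$ has mean at most $4\delta T$. By (P3), it is subgaussian about its mean with variance proxy $2KT/p$. The expected maximum of $d^{C_\delta p}$ such centered sums is at most $C_\delta\sqrt{T\log d}$. □

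### A.3. Proof of Theorem 5.4

Let $x'$ be an independent copy of $x$ and put $L(y)=\mathbb E_{x'}\exp(\sqrt\lambda\langle y,x'\rangle-\lambda/2)$. The density of $Y=(Y_t)_{t\le T}$ with respect to the standard Gaussian law is
$$\Lambda=\frac1{d!}\sum_\sigma\prod_tL(\sigma Y_t).$$
This function is permutation-invariant. We may therefore compute $\mathrm{KL}(Y)=\mathbb E\log\Lambda$ with $g$ equal to the identity, so that $Y_t=\sqrt\lambda x_t+Z_t$.

Keeping only the identity term gives $\mathrm{KL}(Y)\ge T\Delta-\log d!$, and also $\mathrm{KL}(Y)\ge0$. The two forms of the theorem are equivalent because $T\Delta=I(g;Y)+\mathrm{KL}(Y)$. It remains to prove the upper bound. Until the last step, $\delta$ is fixed.

**Step 1: removing the unstructured part.** For $\tau\in\mathcal T$, let $A$ and $B$ be its sets of nonzero columns and rows, and let $\rho_\tau=|\tau|/d$. If $\sigma=\tau+\omega$, then $\sigma Y_t=\tau Y_t+\omega Z_t+\sqrt\lambda\,\omega x_t$. Hence
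$$L(\sigma Y_t)\le e^{\lambda\|\omega x_t\|_{\mathcal X}}L(\tau Y_t+\omega Z_t).$$
Define the following average over all permutations that extend $\tau$:
$$\Lambda_\tau=\frac1{(d-|\tau|)!}\sum_{\sigma\supseteq\tau}\prod_tL\big(\tau Y_t+(\sigma-\tau)Z_t\big).$$
The $|\tau|$ largest factors of $d!$ have product at least $(d!)^{\rho_\tau}$. Lemma A.2 therefore gives
$$\Lambda\le e^{\lambda U}\sum_{\tau\in\mathcal T}(d!)^{-\rho_\tau}\Lambda_\tau. \tag{4}$$

Condition on all $x_t$ and all $(Z_t)_A$. For each $\sigma\supseteq\tau$, the vectors $(\sigma-\tau)Z_t$ are then independent and standard Gaussian on the complement of $B$. So the conditional mean of $\Lambda_\tau$ is
$$\bar\Lambda_\tau=\prod_tL_\tau(Y_t),\qquad L_\tau(y)=\mathbb E_{x'}\exp\Big(\sqrt\lambda\langle\tau y,x'\rangle-\frac\lambda2\|x'_B\|^2\Big).$$
In particular $\mathbb E[\Lambda_\tau/\bar\Lambda_\tau]=1$. Bounding a maximum by a sum and using Jensen's inequality gives $\mathbb E\max_\tau\log(\Lambda_\tau/\bar\Lambda_\tau)\le\log|\mathcal T|$. Since $0\le\rho_\tau\le1$, (4) yields
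$$\mathbb E\log\Lambda\le(T\Delta-\log d!)_++\lambda\,\mathbb EU+2\log|\mathcal T|+V, \tag{5}$$
where
$$V=\mathbb E\max_{\tau\in\mathcal T}\big[\log\bar\Lambda_\tau-\rho_\tau T\Delta\big].$$

We now show that $V\le o(d\log d)$. Note that $L_\tau$ depends only on $y_A$ and is a probability density with respect to the standard Gaussian law on $\mathbb R^A$.

**Step 2: the case $\lambda\le p\sqrt{\log d}$.** Write $W=\sqrt\lambda x+Z$ for one task, and $h$ for differential entropy. We use Shearer's averaging argument. The chain rule gives, for every set $A'$,
$$h(W_{A'})\ge\sum_{a\in A'}h\big(W(a)\mid W(1),\dots,W(a-1)\big).$$
Average this over the images $A'$ of $A$ under the transitive group in (P1). The left side is constant, and each coordinate is covered with frequency $\rho_\tau$. Hence $h(W_A)\ge\rho_\tau h(W)$. Subtracting the entropy of the noise gives $I(x;W_A)\ge\rho_\tau I(x;W)$. By Gibbs' inequality,
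$$\mathbb E\log L_\tau(W)\le\mathrm{KL}(W_A)=\rho_\tau\lambda/2-I(x;W_A)\le\rho_\tau\Delta. \tag{6}$$

The function $\log L_\tau(\sqrt\lambda x+Z)$ is $\sqrt\lambda$-Lipschitz in $Z$. Its average over $Z$ is convex and $\lambda$-Lipschitz in $x$. By Gaussian concentration and (P3), it is subgaussian about its mean with variance proxy $\lambda+2K\lambda^2/p\le C\lambda\sqrt{\log d}$. Summing over the independent tasks and using (6),
$$V\le\Big(CT\lambda\sqrt{\log d}\,\log|\mathcal T|\Big)^{1/2}=O\big(d(\log d)^{3/4}\big).$$

**Step 3: the case $\lambda>p\sqrt{\log d}$.** Given $(x_t)_t$, the likelihood ratio of $((Y_t)_A)_t$ against Gaussian noise, evaluated at the data, is $\exp\sum_{a\in A}\xi_a$, where
$$\xi_a=\sum_t\Big(\frac\lambda2x_t(a)^2+\sqrt\lambda\,x_t(a)Z_t(a)\Big).$$
Since $\bar\Lambda_\tau$ is a density, $\mathbb E[\bar\Lambda_\tau\exp(-\sum_{a\in A}\xi_a)]=1$. Moreover,
$$\mathbb E\xi_a=\frac{T\lambda}{2d},\qquad\operatorname{Var}\xi_a\le T\Big(\frac{K\lambda^2}{4d^2}+\frac\lambda d\Big)=O(\log d).$$
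Using Jensen's inequality as in Step 1,
$$V\le\log|\mathcal T|+\sum_{a\le d}\mathbb E|\xi_a-\mathbb E\xi_a|+T(\lambda/2-\Delta).$$
These terms are $O(d)$, $O(d\sqrt{\log d})$ and, by (2), $o(T\lambda)$. Again $V\le o(d\log d)$.

**Step 4: conclusion.** By Lemma A.3 and $\lambda=o(d)$,
$$\lambda\,\mathbb EU\le5\delta T\lambda+C_\delta\sqrt{T\lambda\cdot\lambda\log d}=5\delta T\lambda+o(d\log d).$$
Insert this into (5), let $d\to\infty$, and then let $\delta\to0$. The proof does not require $\lambda/\gamma^2$ to be an integer. □

### A.4. From divergence to classification error

**Lemma A.4.** *Let $m$ be a random unit vector and $\mathcal F$ a $\sigma$-field, jointly independent of $(\tilde y,\tilde Z)$. Put $\bar m=\mathbb E[m|\mathcal F]$ and $\Sigma=\operatorname{Cov}(m|\mathcal F)$. The Bayes error $R$ for predicting $\tilde y$ from $\mathcal F$ and $\tilde y\gamma m+\tilde Z$ satisfies*
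$$\big|R-\mathbb EQ(\gamma\|\bar m\|)\big|\le C\big(\mathbb E\|\Sigma\|_F^2\big)^{1/4}.$$

*Proof.* Work conditionally on $\mathcal F$, and let $m'$ be an independent copy of $m$. Consider the densities of $\gamma m+\tilde Z$ and $\gamma\bar m+\tilde Z$ with respect to the standard Gaussian law. Their squared $L^2$ distance is
$$\mathbb Ee^{\gamma^2\langle m,m'\rangle}-2\,\mathbb Ee^{\gamma^2\langle m,\bar m\rangle}+e^{\gamma^2\|\bar m\|^2}.$$
By Jensen's inequality and then Taylor's formula, this is at most
$$\mathbb Ee^{\gamma^2\langle m,m'\rangle}-e^{\gamma^2\|\bar m\|^2}\le\tfrac12\gamma^4e^{\gamma^2}\operatorname{Var}\langle m,m'\rangle.$$
The variance equals $\|\Sigma\|_F^2+2\bar m^\top\Sigma\bar m\le3\|\Sigma\|_F$. So the two class laws are within total variation $C\|\Sigma\|_F^{1/2}$ of $\mathcal N(\pm\gamma\bar m,\mathrm{Id})$, whose Bayes error is $Q(\gamma\|\bar m\|)$. Averaging over $\mathcal F$ finishes the proof. □

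For model (1), put $F(\lambda)=\mathrm{KL}(Y_1,\dots,Y_T)/T$. Then $\Delta-F=I(g;Y)/T\ge0$.

**Lemma A.5.** *Let $\lambda\to\infty$ and fix $\delta>0$.*

*(a) If $F((1+\delta)\lambda)=o(\lambda)$, then $R_{\mathcal G}(\lambda,T)\to1/2$.*

*(b) If $\delta<1$ and $(\Delta-F)(\lambda)-(\Delta-F)((1-\delta)\lambda)=o(\lambda)$, then $R_{\mathcal G}(\lambda,T)\le R_{\rm ten}((1-\delta)\lambda)+o(1)$.*

*Proof.* Define, as functions of the signal strength,
$$q=\mathbb E\|\mathbb E[m_1|Y]\|^2,\qquad v=\mathbb E\|\operatorname{Cov}(m_1|Y)\|_F^2.$$
Define $q^\circ$ and $v^\circ$ in the same way, conditioning also on $g$. Theorem 4.1 and exchangeability of the tasks give $F'=q/2$ and $\Delta'=q^\circ/2$. Keeping only the diagonal blocks of the joint posterior covariance gives $q'\ge v$. Hence $\int_0^\infty v\le1$, and likewise $\int_0^\infty v^\circ\le1$.

In case (a), the integral of $q+v$ over $[\lambda,(1+\delta)\lambda]$ is $o(\lambda)$. At some $\lambda'$ in this interval, both terms are $o(1)$. Lemma A.4 gives $1/2\ge R_{\mathcal G}(\lambda,T)\ge R_{\mathcal G}(\lambda',T)\to1/2$.

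In case (b), note that $q^\circ-q=\mathbb E\|\mathbb E[m_1|Y,g]-\mathbb E[m_1|Y]\|^2$. The integral of $q^\circ-q+v+v^\circ$ over $[(1-\delta)\lambda,\lambda]$ is $o(\lambda)$. Choose $\lambda'$ in this interval at which the integrand is $o(1)$. Lemma A.4, applied with and without $g$, gives $R_{\mathcal G}(\lambda',T)=R_{\rm ten}(\lambda')+o(1)$. Monotonicity in the signal strength finishes the proof. □

### A.5. Proof of Theorem 5.2 and Corollary 5.3

Since $c\lambda\le\Delta(\lambda)\le\lambda/2$, we have $T^*\to\infty$ and $T^*\lambda\asymp d\log d$. By monotonicity in $T$, it suffices to treat $T=\lfloor(1-\varepsilon)T^*\rfloor$ and $T=\lceil(1+\varepsilon)T^*\rceil$. For these values and any $\lambda'\asymp\lambda$, Theorem 5.4 reads
$$F(\lambda')=\Big(\Delta(\lambda')-\frac{\log d!}T\Big)_++o(\lambda). \tag{7}$$

In the first case, $\Delta'\le1/2$ gives
$$\Delta((1+c\varepsilon)\lambda)\le(1+\varepsilon/2)\Delta(\lambda)\le\frac{\log d!}T.$$
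So $F((1+c\varepsilon)\lambda)=o(\lambda)$, and Lemma A.5(a) applies.

In the second case, it suffices to treat $\delta$ so small that $(1+\varepsilon)(1-\delta/(2c))\ge1$. Then
$$\Delta((1-\delta)\lambda)\ge\Big(1-\frac\delta{2c}\Big)\Delta(\lambda)\ge\frac{\log d!}T.$$
By (7), $\Delta-F$ equals $(\log d!)/T+o(\lambda)$ at both $(1-\delta)\lambda$ and $\lambda$. Lemma A.5(b) applies, and the theorem is proved.

If $n/p\to\infty$, then (2) gives $nT^*\sim2d\log d/\gamma^2$. The function $1-q^\circ$ is nonincreasing, and its integral over $[0,\lambda]$ is $\lambda-2\Delta(\lambda)=o(\lambda)$. Thus $q^\circ((1-\delta)\lambda)\to1$. Since $v^\circ\le1-q^\circ$, Lemma A.4 shows that both $R_{\rm ten}((1-\delta)\lambda)$ and $R_{\rm ten}(\lambda)$ tend to $Q(\gamma)$. □

### A.6. Proof of Proposition 5.5

Let $g$ be Haar-distributed on $O(d)$. For a fixed matrix $S$, concentration on each component of $O(d)$ gives $\mathbb Ee^{\operatorname{tr}(gS)}\le e^{C\|S\|_F^2/d}$ (Meckes, 2019, Chapter 5).

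Take $S=\sum_tx_tx_t^\top$. By (P1), $\mathbb E\|S\|_F^2\le T+T^2/d$. Condition on $(x_t)_t$, use convexity of the divergence, and bound the conditional divergence by the logarithm of the second moment of the likelihood ratio. This gives
$$TF(\lambda)\le\mathbb E\log\mathbb E_ge^{\lambda\operatorname{tr}(gS)}\le\frac{C\lambda^2}d\Big(T+\frac{T^2}d\Big).$$
If $\lambda=o(d)$ and $T\lambda=o(d^2)$, then $F(2\lambda)=o(\lambda)$. Lemma A.5(a) applies.

For the second statement, let $\hat g$ be the nearest point to $g$ in an operator-norm $\eta$-net of $O(d)$ of size at most $(3/\eta)^{d^2}$. Since the $x_t$ are independent of $g$,
$$I(g;Y)\le d^2\log(3/\eta)+I\big(g;Y\mid\hat g,(x_t)_t\big)\le d^2\log(3/\eta)+T\lambda\eta^2/2 .$$
If $T\lambda/d^2\to\infty$, this gives $(\Delta-F)(\lambda)=o(\lambda)$. The function $\Delta-F$ is nonnegative and nondecreasing, so Lemma A.5(b) applies. □

### A.7. Proof of Proposition 5.6

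Condition on $g$ and name the coordinates by their true grid positions. For a four-element set $E$,
$$\mathbb E\prod_{a\in E}Y_t(a)=\lambda^2\,\mathbb E\prod_{a\in E}x(a).$$
By sign symmetry, this vanishes unless $E$ is even. If $E$ is even, mode $j$ contributes a factor of at least $1/(p_j(p_j+2))$, so the mean is at least $2^{-k}s^2$.

For $s\le1$, the variance of the product is at most $\mathbb EY_t(a)^8\le C$. By Chebyshev's and Hoeffding's inequalities, the median of $C\log d$ group means, each over at least $Cs^{-4}$ tasks, has error less than $2^{-k-1}s^2$ with probability at least $1-d^{-5}$. So with probability at least $1-1/d$, the marked sets are exactly the even ones.

Suppose that $a\ne b$ differ in a set $\mathcal J$ of modes. We count the ordered pairs $(a',b')$ that make the multiset $\{a,b,a',b'\}$ even. In a mode $j\in\mathcal J$, the new indices must be the two old ones, in either order. In any other mode, they must be equal to each other. There are thus $2^{|\mathcal J|}\prod_{j\notin\mathcal J}p_j$ pairs, and only $(a,b)$ and $(b,a)$ repeat a point. The number of even four-element sets containing $a$ and $b$ is therefore
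$$2^{|\mathcal J|-1}\frac d{\prod_{j\in\mathcal J}p_j}-1.$$
This is at least $d/\max_jp_j-1$ when $|\mathcal J|=1$. Otherwise it is at most $2d/\min_jp_j^2-1$, which is smaller for large $p$. Step 2 thus joins exactly the pairs that differ in one mode.

In this graph, the neighborhood of $o$ consists of $k$ cliques with no edges between them. Graph distance is Hamming distance. The unique nearest point to $a$ on the $j$-th axis is the one that has the same $j$-th index as $a$. □

### A.8. Proof of Theorem 5.7

The training data are an orthogonal transformation of $(Y_t)_t$ and of independent Gaussian noise. Averaging a polynomial over this noise preserves $\mathbb E[\tilde yf]$ and increases neither its degree nor $\mathbb Ef^2$. We may therefore work with (1).

Put $\eta=\gamma\sqrt s+8D^{2k+2}T^{1/4}s$. We may assume $D\eta\le1/64$, since otherwise the claim is trivial. In particular, $sD\le1/4$.

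**Step 1: the generating function.** Index the observations by sites $c=(t,a)$, where $t=0$ denotes the test sample. The signal at site $c$ is $\sqrt{s_c}\,B_c$, where
$$B_{(t,a)}=\sqrt d\,m_t(a),\quad s_{(t,a)}=s\quad(t\ge1),\qquad B_{(0,a)}=\tilde yB_{(1,a)},\quad s_{(0,a)}=\gamma^2/d\le s.$$
All the $B_c$ are signs. Put $\theta_c=\tanh(\sqrt{s_c}z_c)$. For a set $S$ of sites, write $B^S$, $\theta^S$ and $s^S$ for the corresponding products. We have $e^{\sqrt{s_c}B_cz_c}=\cosh(\sqrt{s_c}z_c)(1+B_c\theta_c)$. The hyperbolic cosines cancel, so the series in Theorem 4.2 is $\Phi_1/\Phi_0$, where
$$\Phi_b=\sum_S\mathbb E[\tilde y^bB^S]\,\theta^S,\qquad b\in\{0,1\}.$$

**Step 2: counting.** We claim that for $1\le j\le D$ and $b\in\{0,1\}$,
$$\sum_{|S|=j}\big(\mathbb E[\tilde y^bB^S]\big)^2s^S\le\eta^j. \tag{8}$$
Let $S_t=\{a:(t,a)\in S\}$. Put $P=S_0\cap S_1$, $E_1=S_0\triangle S_1$, and $E_t=S_t$ for $t\ge2$. Let $E=\bigcup_{t\ge1}E_t$, and write
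$$i=|P|,\qquad e=\sum_{t\ge1}|E_t|=j-2i,\qquad v=|E|\le e.$$

Given $g$, the expectation vanishes unless every $g^{-1}E_t$ is even. At most $e/4$ of the sets $E_t$ are then nonempty. Furthermore, in each mode, no index occurs exactly once among the points of $g^{-1}E$.

At most $v^vp_l^{v/2}$ maps from $E$ to $[p_l]$ have this last property. The restriction of $g^{-1}$ to $E$ is a uniform injection, so
$$|\mathbb E[\tilde y^bB^S]|\le\frac{v^{kv}d^{v/2}}{d(d-1)\cdots(d-v+1)}\le\Big(\frac{2D^k}{\sqrt d}\Big)^v.$$

Fix $(i,e,v)$. There are at most $d^i$ choices for $P$ and $d^v$ choices for $E$. There are at most $T^{e/4}$ choices for a list of $\lfloor e/4\rfloor$ tasks that contains every $t$ with $E_t\ne\varnothing$. The remaining $e$ sites have their coordinate in $E$ and belong to a listed task or to the test sample, which leaves at most $D^{2e}$ choices. Finally, $s^S\le(s\gamma^2/d)^is^e$. The left side of (8) is thus at most
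$$\sum_{2i+e=j}(\gamma^2s)^i\,(D^2T^{1/4}s)^e\sum_{v\le e}(4D^{2k})^v\le\sum_{2i+e=j}(\gamma\sqrt s)^{2i}(8D^{2k+2}T^{1/4}s)^e\le\eta^j.$$

**Step 3: dividing the series.** For a homogeneous polynomial $f=\sum_\alpha f_\alpha z^\alpha$ of degree $\ell$, put $[f]^2=\sum_\alpha f_\alpha^2\,\alpha!/\ell!$. Then $[f]$ is the Frobenius norm of the associated symmetric tensor. Symmetrization is an orthogonal projection, so $[ff']\le[f][f']$. For a power series with homogeneous parts $f_\ell$, the seminorm
$$\|f\|_D=\sum_{\ell\le D}D^{\ell/2}[f_\ell]$$
is therefore submultiplicative. Since $\ell!\le D^\ell$ for $\ell\le D$, Theorem 4.2 gives $\mathrm{Corr}_{\le D}\le\|\Phi_1/\Phi_0\|_D$.

The Taylor coefficients of $\tanh$ are at most $1$ in absolute value. Hence, for $|S|=j\ge1$,
$$[(\theta^S)_\ell]\le\binom{\ell-1}{j-1}\sqrt{s^S}\,s^{(\ell-j)/2}.$$
Different sets $S$ give disjoint sets of monomials. Also,
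$$\sum_{\ell\ge j}D^{\ell/2}\binom{\ell-1}{j-1}s^{(\ell-j)/2}=\Big(\frac{\sqrt D}{1-\sqrt{sD}}\Big)^j\le(2\sqrt D)^j .$$

Put $u=2\sqrt{D\eta}\le1/4$. The constant terms of $\Phi_0$ and $\Phi_1$ are $1$ and $0$. By (8), both $\|\Phi_1\|_D$ and $\|\Phi_0-1\|_D$ are at most $\sum_{j\ge1}u^j=u/(1-u)$. Expanding $1/\Phi_0$ as a geometric series gives
$$\mathrm{Corr}_{\le D}\le\frac u{1-2u}\le4\sqrt{D\eta},$$
which implies the stated bound. Under the conditions of the last assertion, $D^{2k+3}\le d^{\varepsilon/8}$, $T^{1/4}s\le d^{-\varepsilon/4}$ and $\sqrt s\le d^{-\varepsilon/2}$. Thus $D\eta\to0$. □

### A.9. Proof of Corollary 6.1

By Theorems 4.1 and 4.3 and dominated convergence,
$$\frac{\Delta(\lambda)}{p_1}\to\frac12\int_1^b(1-1/u)^2\,du=\frac12\big(b-1/b-2\log b\big).$$
Together with $\log d!\sim2p_1^2\log p_1$, this gives the formula for $T^*$.

The CP-based matched filter has error $\mathbb EQ(\gamma\langle x,\hat x\rangle)\to Q(\gamma(1-1/b))$, which bounds $R_{\rm ten}(\lambda)$ from above. For the lower bound, choose $\lambda'\in[\lambda,\lambda+\sqrt\lambda]$ with $v^\circ(\lambda')\le\lambda^{-1/2}$. The function $u\mapsto Q(\gamma\sqrt u)$ is convex, so Lemma A.4 and Theorem 4.3 give
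$$R_{\rm ten}(\lambda)\ge R_{\rm ten}(\lambda')\ge Q\big(\gamma\sqrt{q^\circ(\lambda')}\big)-o(1)\to Q(\gamma(1-1/b)).$$
This limit is continuous in $b$. Apply Theorem 5.2 and let $\delta\to0$. □
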